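\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Hypothesis}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Clustering down to the Identifiability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Royer's model for point clustering, in which independent subgaussian observations have means within distance $\delta$ of $K$ centers that are $\Delta$ apart. The partition is identifiable when $\Delta>4\delta$, but the available high-dimensional guarantees need $\delta$ to be zero or much smaller than $\Delta$. We determine the minimax condition for exact recovery on the whole identifiable range, up to absolute constants in front of the noise terms, for any dimension, number of groups and imbalance. A polynomial-time estimator succeeds under this condition together with a computational requirement that involves neither $\delta$ nor the traces of the covariances. Close to the identifiability limit, this requirement holds automatically. The estimator needs a lower bound on the group sizes, and we show that such an input cannot be dispensed with. We also find the right dependence on $\delta$ for the corrected semidefinite relaxation of $K$-means.
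\end{abstract}

\section{Introduction}

Clustering asks to split observations $X_1,\dots,X_n\in\R^p$ into $K$ groups. Most of the theory supposes that all members of a group have the same mean. Real groups have internal structure, such as subtypes or gradients, and one would like to know how much of it can be tolerated when the dimension is large.

Royer \cite{royer} proposed a model for this question. The means in a group lie within $\delta$ of its center, and the centers are $\Delta$ apart. He showed that the partition is identifiable when $\Delta>4\delta$. Building on \cite{pengwei,pecok}, his main theorem states that a corrected semidefinite relaxation of $K$-means recovers it with probability $1-O(1/n)$ if
\begin{equation}\label{eq:royer}
m\Delta^2\gtrsim\sigma^2(n+m\log n)+\cV^2\sqrt{n+m\log n}+\gamma(\sigma\sqrt{\log n}+\delta)+\delta^2(\sqrt n+m).
\end{equation}
Here $m$ is the smallest group size, and $\sigma^2,\cV^2,\gamma^2$ bound the operator norm, Frobenius norm and trace of the variance-bounding matrices of the noise.

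Later work has concentrated on $\delta=0$. Giraud \& Verzelen \cite{gv} and Fei \& Chen \cite{fc} proved partial recovery bounds for semidefinite programs. The exact recovery condition of \cite{gv} is still \eqref{eq:royer}, including the term in $\gamma$ when the traces are unequal, and it is proved for linear images of independent coordinates. For spherical Gaussian mixtures, sharp constants are known when $K\lesssim\log n$ \cite{ndaoud,cy21,cy26}. For balanced spherical Gaussian mixtures, Even, Giraud \& Verzelen \cite{egv} found the minimax separation for all $K$ and gave evidence of a computational gap. None of these results allows the means to vary within a group. To our knowledge, the dependence on $\delta$ in \eqref{eq:royer} has not been improved.

In this work we treat the whole range $\Delta>4\delta$. We show that the condition
\begin{equation}\label{eq:intro}
\Delta-4\delta\gtrsim\sigma\sqrt{\log n}+\frac{\cV^2}{\Delta}\sqrt{\frac{\log n}{m}}
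\end{equation}
is necessary and sufficient, in the minimax sense, for exact recovery with probability $1-1/n$ (Theorem \ref{thm:minimax}). Recovery takes polynomial time if moreover $m\Delta^2\gtrsim\sigma^2n+\cV^2\sqrt n$, or $\Delta^2\gtrsim\cV^2\sqrt{\log n}$ (Theorem \ref{thm:main}). In particular, as soon as $\Delta\ge4.01\,\delta$, every term of \eqref{eq:royer} containing $\gamma$ or $\delta$ can be deleted. This requires a new estimator, because the $K$-means objective can fail at arbitrarily large values of $\Delta/\delta$.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm or the cardinality, $|\cdot|_{op}$ and $|\cdot|_F$ for the operator and Frobenius norms, and $\avg$ for an arithmetic mean. The letter $C$ denotes absolute constants that may change from line to line, and $x\lesssim y$ means $x\le Cy$. For $S\subset[n]$ let $\pi_S:=1_S/|S|\in\R^n$ and $\pi_a:=\pi_{\{a\}}$. For $u\in\R^n$ let $X_u:=\sum_au_aX_a$ and $X_S:=X_{\pi_S}$, and likewise for other families of vectors. Elements of $\R^J$, $J\subset[n]$, are extended by zero.

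\section{Probabilistic model}

Write $X_a=\nu_a+E_a$ with $\nu_a=\E X_a$. A centered vector $Z$ is subg$(\Sigma)$ if $\E e^{\ip xZ}\le e^{x^T\Sigma x/2}$ for all $x$. The model is that of \cite{royer}.

\begin{hyp}\label{hyp}
The $E_a$ are independent and subg$(\Sigma_a)$, with $|\Sigma_a|_{op}\le\sigma^2$ and $|\Sigma_a|_F\le\cV^2$. There are a partition $\cG=\{G_1,\dots,G_K\}$ of $[n]$, with $K\ge2$ and $|G_k|\ge m$, and centers $\mu_1,\dots,\mu_K$ such that
\[
|\nu_a-\mu_k|\le\delta\quad(a\in G_k),\qquad|\mu_k-\mu_l|\ge\Delta>4\delta\quad(k\ne l).
\]
\end{hyp}

We assume Hypothesis \ref{hyp} throughout and write $a\sim b$ if $a,b$ are in the same group. The coordinates of $E_a$ may be dependent. In particular $e_a:=|E_a|^2$ need not concentrate, as a Gaussian vector multiplied by a Bernoulli variable shows. Our proofs never use such concentration.

The difficulty of the problem will be measured by the margin and the signal-to-noise ratio
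\[
g:=\Delta-4\delta,\qquad s^2:=\min\Big\{\frac{g^2}{\sigma^2},\ \frac{m\Delta^2g^2}{\cV^4}\Big\}.
\]
For $\delta=0$, $s^2$ is the ratio introduced in \cite{gv}.

\section{Exact recovery on the whole identifiable range}

Let $\widehat\Lambda:=(\ip{X_a}{X_b})_{a,b}$ and $\Lambda:=(\ip{\nu_a}{\nu_b})_{a,b}$. The estimator of \cite{royer} maximizes $\ip{\widehat\Lambda-\widehat\Gamma}{B}$, for a diagonal correction $\widehat\Gamma$, over
\[
\mathcal C_K:=\{B\in\R_+^{n\times n}:B\succcurlyeq0,\ B1_n=1_n,\ \tr B=K\}.
\]
Its target is $B^*:=\sum_k1_{G_k}1_{G_k}^T/|G_k|$. This objective is sensitive to the largest group size $M$.

\begin{proposition}\label{prop:counter}
Let $m\ge3$, let $M\ge\max(m,6)$ be even, and suppose $m\Delta^2<2M\delta^2$. There is a noiseless instance with group sizes $M,m,m$ on which the correction of \cite{royer} vanishes and $B^*$ is optimal neither for $K$-means nor for its relaxation.
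\end{proposition}

Take $m=\lceil\sqrt M\rceil$, let $\Delta/\delta$ be a large constant, and let $M\to\infty$. Then \eqref{eq:royer} holds and yet the relaxation fails. So the term $\delta^2\sqrt n$ in \eqref{eq:royer} is too small for that estimator. It comes from bounding by $\delta^2\sqrt n$ the operator norm of an $n\times n$ matrix with entries at most $\delta^2$. Theorem \ref{thm:sdp} below shows that the right term is $M\delta^2$.

We now build an estimator that does not suffer from this. It uses $m$, which may be any known lower bound on the group sizes. Let $\epsilon:=10^{-3}$, $q:=\lfloor(m-2)/100\rfloor$, and let $c_0$ be a large absolute integer. Ties are broken by a fixed rule.

\medskip\noindent\textbf{Step 1: diagonal correction.} For $J\subset[n]$ with $|J|\ge3$, define $F:\R^J\to\R^J$ by
\[
F(x)_a:=\min_{b\ne c\in J\setminus\{a\}}\Big\{\Big|X_a-\frac{X_b+X_c}2\Big|^2-\frac{x_b+x_c}4\Big\}.
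\]
This map is a $\frac12$-contraction for the supremum norm. Let $\widehat e$ be its fixed point and $\widehat H_J:=\widehat\Lambda_{JJ}-\diag(\widehat e)$.

\medskip\noindent\textbf{Step 2: a rough distance.} Let $I\subset[n]$, $a\ne b\in I$ and $J:=I\setminus\{a,b\}$. We choose a number $\ell$ and a family $\cU\subset\R^J$ in one of two ways, which give two versions of the estimator.
\begin{itemize}
\item[(a)] $\ell:=q$, and $\cU$ is spanned by the eigenvectors of the $r:=\min\{|J|,c_0\lceil n/m\rceil\}$ largest eigenvalues of $\widehat H_J$.
\item[(b)] $\ell:=c_0$, and $\cU$ consists of all $\pi_S-\pi_T$ with $S,T\subset J$ disjoint of size $c_0$.
\end{itemize}
Set $\widehat d(a,a):=0$, and let $\widehat d(a,b)$ be the infimum of the $t>0$ such that
\begin{equation}\label{eq:dhat}
\ip{X_a-X_b}{X_u}^2\le t^2\big(u^T\widehat H_Ju+\epsilon^2\ell t^2|u|^2\big)\quad\text{for all }u\in\cU.
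\end{equation}

\noindent\textbf{Step 3: seeds.} For $a\in I$ let $N_a$ consist of $a$ and its $q-1$ nearest neighbors in $I$ for $\widehat d$, and let $R_a:=\max_{b\in N_a}\widehat d(a,b)$. Visit the points of $I$ by increasing $R_a$. Declare $N_a$ a \emph{seed} unless some earlier seed $T$ meets $N_a$ or satisfies $\max_{b\in T}\widehat d(a,b)\le1.39\,R_a$.

\medskip\noindent\textbf{Step 4: a precise dissimilarity.} For disjoint sets $S,T$ and for $a\notin T$, let
\[
\widehat D(S,T):=\avg_{\substack{a\ne a'\in S\\b\ne b'\in T}}\ip{X_a-X_b}{X_{a'}-X_{b'}},\qquad
\widehat D(a,T):=\avg_{b\ne b'\in T}\ip{X_a-X_b}{X_a-X_{b'}}.
\]
For each pair $i\ne j$, compute the seeds of $I=[n]\setminus\{i,j\}$. Let $S_i$ and $S_j$ be the seeds minimizing $\widehat D(i,\cdot)$ and $\widehat D(j,\cdot)$. Put $\widetilde D_{ij}:=\widehat D(S_i,S_j)$ if $S_i\ne S_j$, and $\widetilde D_{ij}:=0$ otherwise. The estimator $\widehat\cG$ is single linkage on $\widetilde D$, stopped at $K$ groups.

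\medskip
Each iteration of $F$ gains one bit of $\widehat e$. The solutions $t$ of \eqref{eq:dhat} form a half-line, and in version (a) testing one $t$ is an eigenvalue computation. Both versions therefore run in polynomial time, in the sense usual for spectral and semidefinite methods.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1,m_0$ such that the following holds. Let $m\ge m_0$ and $L\ge\log n$, and assume
\begin{equation}\label{eq:I}
\Delta-4\delta\ge c_1\Big(\sigma\sqrt L+\frac{\cV^2}\Delta\sqrt{\frac Lm}\Big).
\end{equation}
Assume also, according to the version used,
\begin{equation}\label{eq:P}
\text{\rm(a)}\quad m\Delta^2\ge c_1(\sigma^2n+\cV^2\sqrt n),\qquad\text{or}\qquad\text{\rm(b)}\quad\Delta^2\ge c_1\cV^2\sqrt L.
\end{equation}
Then $\widehat\cG=\cG$ with probability at least $1-e^{-L}$.
\end{theorem}

Here is why the constant $4$ can be reached. The distance $\widehat d$ sees the data only through a projection. This projection nearly preserves differences of averages over large sets, but it need not preserve $\mu_k-\mu_l$. When $\Delta\approx4\delta$, points of different groups remain about $(\sqrt{12}-2)\delta\approx1.46\delta$ apart. This is less than the diameter $2\delta$ of a group, so thresholding $\widehat d$ is not enough. However, every group has a point with many neighbors within about $\sqrt2\delta\approx1.41\delta$. Step 3 uses this small gap to find, in each group, a large set that contains no foreign point. Distances between such sets can then be estimated without any projection.

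Several ingredients have precedents. Comparing two points through scalar products with the others comes from \cite{pecok,royer}. Deleting or imputing the Gram diagonal appears in \cite{ndaoud,afw,zcw}, and the realized magnitudes $e_a$ are estimated through optimal assignments in \cite{lkl}. Leave-out refinement follows \cite{gmzz}, and selecting balls by increasing radius is a device from facility location \cite{mp}.

\medskip\noindent\textbf{Optimality.} Fix $(n,p,K,m,\Delta,\delta,\sigma,\cV)$. Let $\mathcal R^*$ be the infimum over all estimators of the largest probability of not returning $\cG$ under Hypothesis \ref{hyp}. There is no loss in assuming $\sigma^2\le\cV^2\le\sigma^2\sqrt p$.

\begin{theorem}\label{thm:minimax}
Let $m\ge20$, $n>Km$ and $0<\sigma^2\le\cV^2\le\sigma^2\sqrt p$. For an absolute constant $c_2$,
\[
\mathcal R^*\ge\tfrac14e^{-c_2s^2},\qquad\text{and}\qquad\mathcal R^*\le e^{-s^2/c_2}\ \text{ if }s^2\ge c_2\log n.
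\]
\end{theorem}

Hence \eqref{eq:intro} is the minimax condition at the confidence level $1-1/n$. Our lower bound gives the factor $\log n$ at this level, and we do not claim it for a constant error probability. The constant $4$ is exact, since the two hypotheses in the lower bound have the same distribution when $\Delta=4\delta$. For $\delta=0$, the theorem extends the rate of \cite{egv} to unbalanced groups and to all subgaussian noises, homoscedastic or not.

Theorem \ref{thm:main} with $L$ of order $s^2$ attains the exponent of Theorem \ref{thm:minimax} whenever \eqref{eq:P} holds. Moreover, up to constants, \eqref{eq:I} implies (\ref{eq:P}a) as soon as
\[
\frac nm\lesssim\frac{\log n}{(1-4\delta/\Delta)^2}.
\]
In this range $\widehat\cG$ is minimax rate-optimal and there is no computational gap. The range contains the usual regime $n/m\lesssim\log n$, and it widens without bound as $\Delta/\delta$ decreases to $4$.

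Outside this range, some extra condition is to be expected. For balanced spherical mixtures with $p\ge n$ and $L=\log n$, \eqref{eq:P} reads $\Delta^2/\sigma^2\gtrsim\min\{\sqrt{pK^2/n},\sqrt{p\log n}\}$. This matches the low-degree lower bound of \cite{egv} up to logarithms. We do not claim that \eqref{eq:P} is necessary for $p\ll n$, where less separation suffices for spherical Gaussian mixtures \cite{ll}.

\medskip\noindent\textbf{Effective dimension.} Our conditions depend on the dimension only through $\cV^4/\sigma^4$, whereas \eqref{eq:royer} also involves the larger quantity $\gamma^2/\sigma^2$. If the $\Sigma_a$ have eigenvalues $i^{-3/4}$, $i\le p$, the first is bounded while the second has order $p^{1/4}$. So Theorem \ref{thm:main} improves on \eqref{eq:royer} even when $\delta=0$.

\section{Adaptation to unknown $K$ or $m$}

The matrix $\widetilde D$ is computed without $K$. Several nested partitions may satisfy Hypothesis \ref{hyp}, so the natural output for unknown $K$ is the single linkage tree.

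\begin{theorem}\label{thm:adapt}
Under the assumptions of Theorem \ref{thm:main}, with probability at least $1-e^{-L}$, we have $i\sim j\iff\widetilde D_{ij}\le\widehat\kappa$ for all $i\ne j$ and all $\widehat\kappa$ such that
\[
4\delta^2+\Delta g/6\le\widehat\kappa<4\delta^2+5\Delta g/6.
\]
In particular $\cG$ is a level of the single linkage tree of $\widetilde D$.
\end{theorem}

Unlike the estimator of \cite{royer}, ours is given $m$. This input cannot simply be dropped.

\begin{proposition}\label{prop:needm}
Fix any $c_1,m_0$. Let $n$ be large enough, and then $p$ large enough. No single estimator has error probability at most $1/n$ on all instances with $K=2$ that satisfy Hypothesis \ref{hyp}, \eqref{eq:I} with $L=\log n$, and {\rm(\ref{eq:P}a)}, for some $m\ge m_0$.
\end{proposition}

When only $K$ is known, one can use the semidefinite program with the correction of Step 1.

\begin{theorem}\label{thm:sdp}
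Let $m\ge3$ and $L\ge\log n$. For an absolute constant $c_3$, if
\[
m\Delta^2\ge c_3\big(\sigma^2(n+mL)+\cV^2\sqrt{n+mL}+M\delta^2\big),
\]
then with probability at least $1-e^{-L}$, $B^*$ is the only maximizer of $\ip{\widehat H_{[n]}}B$ over $\mathcal C_K$.
\end{theorem}

The terms in $\gamma$ are gone, and for balanced groups so is $\delta^2\sqrt n$. The term $M\delta^2$ is sharp, because our correction also vanishes on the instance of Proposition \ref{prop:counter}.

\section{Conclusion}

Variation of the means within groups affects the minimax condition for exact recovery only through the margin $\Delta-4\delta$. The additional requirement that we use for polynomial time does not depend on $\delta$. Our absolute constants, including $m_0$ and the exponent in the running time of version (b), are very large, and we make no claim about practical performance. Fast procedures and sharp constants in front of the noise terms remain to be found.

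\appendix
\section*{Appendix}

\section{Intermediate results}

Fix $L\ge\log n$. A statement holds \emph{w.h.p.} if, for any prescribed absolute $A$, it fails with probability at most $e^{-AL}$ once the constants involved are large enough. Polynomially many such statements hold together with probability at least $1-e^{-L}$, and we take these union bounds silently. A set is \emph{pure} if it is contained in one group of $\cG$.

\subsection{Controls of the noise}

Let $H:=\widehat\Lambda-\diag(e)$ and
\begin{gather*}
W(u,v):=\sum_{a\ne b}u_av_b\ip{E_a}{E_b},\qquad W_S:=\avg_{a\ne b\in S}\ip{E_a}{E_b},\\
\xi_q:=\cV^2\sqrt{L/q}+\sigma^2L,\qquad\tau:=\cV^2\sqrt{n+L}+\sigma^2(n+L).
\end{gather*}
Then
\begin{equation}\label{eq:dec}
u^THv=\ip{\nu_u}{\nu_v}+\ip{\nu_u}{E_v}+\ip{\nu_v}{E_u}+W(u,v).
\end{equation}

\begin{lemma}\label{lem:noise}
Each of the following holds w.h.p.
\begin{itemize}
\item[(i)] For fixed $u,v$: $|\ip{\nu_u}{E_v}|\le C\sigma\sqrt L|\nu_u||v|$ and $|W(u,v)|\le C\xi_1|u||v|$.
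\item[(ii)] For all $u,v,a$: $|\ip{\nu_u}{E_v}|\le C\sqrt\tau|\nu_u||v|$, $|W(u,v)|\le C\tau|u||v|$, and
$|\Sigma_a^{1/2}E_u|^2\le C(\cV^4+\sigma^2\tau)|u|^2$.
\item[(iii)] For a fixed integer $q\ge2$, all $a$ and all sets $S,T$ of size at least $q$: $|W_S|\le C\xi_q$, $\sqrt L|\Sigma_a^{1/2}E_S|\le C\xi_q$, and $|\ip{E_S}{E_T}|\le C\xi_q$ if $S\cap T=\emptyset$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:subg}.

\subsection{On estimating the diagonal}

\begin{proposition}\label{prop:diag}
If $J$ contains at least three points of each group, then w.h.p. $\max_{a\in J}|\widehat e_a-e_a|\le C(\delta^2+\xi_1)$, and
\begin{equation}\label{eq:quad}
\big|u^T\widehat H_Ju-|\nu_u|^2\big|\le C\sqrt\tau|\nu_u||u|+C(\tau+\delta^2)|u|^2\quad\text{for all }u\in\R^J.
\end{equation}
\end{proposition}

\begin{proof}
We have $F(e)_a-e_a=\min_{b,c}u^THu$ with $u=\pi_a-(\pi_b+\pi_c)/2$. By \eqref{eq:dec} and Lemma \ref{lem:noise}(i), $-C\xi_1\le u^THu\le2|\nu_u|^2+C\xi_1$ for all these $u$. Choosing $b\sim c\sim a$ gives $|\nu_u|\le2\delta$. Hence $|F(e)-e|_\infty\le C(\delta^2+\xi_1)$. The first claim follows from $|\widehat e-e|_\infty\le\frac12|\widehat e-e|_\infty+|F(e)-e|_\infty$. The second follows from the first, \eqref{eq:dec}, Lemma \ref{lem:noise}(ii) and $\xi_1\le\tau$.
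\end{proof}

By the same bounds, $(\pi_a-\pi_b)^T\widehat H_{[n]}(\pi_a-\pi_b)$ is within $\frac12|\nu_a-\nu_b|^2+C(\delta^2+\xi_1)$ of $|\nu_a-\nu_b|^2$. So single linkage on these numbers recovers $\cG$ when $\Delta^2\ge C(\delta^2+\xi_1)$. This covers \eqref{eq:royer} in the range $3\le m<m_0$ left out of Theorem \ref{thm:main}.

\subsection{Geometry and comparison of pure sets}

\begin{lemma}\label{lem:geo}
Let $|x-y|\le R$ and $|x'-y|\le R$.
\begin{itemize}
\item[(i)] If $|y|>R$, then $\ip y{x}/|x|\ge\sqrt{|y|^2-R^2}$.
\item[(ii)] If $|y|\ge2R$, then $\ip x{x'}\ge(|y|-R)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), $2\ip yx\ge|x|^2+|y|^2-R^2\ge2|x|\sqrt{|y|^2-R^2}$. For (ii), let $t:=|\frac{x+x'}2-y|\le R$. The parallelogram identity gives $|\frac{x-x'}2|^2\le R^2-t^2$. Therefore $\ip x{x'}\ge(|y|-t)^2+t^2-R^2$. This bound is nonincreasing in $t\in[0,|y|/2]$, so it is at least its value at $t=R$.
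\end{proof}

Let $h:=4\delta^2+\Delta g/2$. It is the midpoint of $4\delta^2$ and $(\Delta-2\delta)^2=4\delta^2+\Delta g$. Note that \eqref{eq:I} gives
\begin{equation}\label{eq:xi}
\xi_q\le C\Delta g/c_1\quad\text{for }q\ge m/200.
\end{equation}

\begin{lemma}\label{lem:pure}
Assume \eqref{eq:I} and fix $q\ge\max(2,m/200)$. W.h.p. the following holds for all pure sets $S,T$ of size at least $q$. Each of the numbers
\[
\widehat D(S,T)\quad(S\cap T=\emptyset),\qquad\widehat D(a,T)-e_a+2\ip{E_a}{E_T}\quad(a\notin T)
\]
is at most $h-\Delta g/3$ if its two arguments lie in the same group, and at least $h+\Delta g/3$ otherwise.
\end{lemma}

\begin{proof}
With $x=\nu_a-\nu_b$ and $x'=\nu_{a'}-\nu_{b'}$, put
\[
Y:=\ip x{x'}+\ip x{E_{a'}-E_{b'}}+\ip{x'}{E_a-E_b}.
\]
The first number equals $\avg Y+W_S+W_T-2\ip{E_S}{E_T}$. The second equals $\avg Y+W_T$, with $a'=a$. By Lemma \ref{lem:noise}(i) and \eqref{eq:I}, $|Y-\ip x{x'}|\le\frac g{30}(|x|+|x'|)$ for all quadruples.

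If the four indices are in one group, then $Y\le4\delta^2+\Delta g/30\le h-0.4\Delta g$. Suppose instead that $a,a'\in G_k$ and $b,b'\in G_l$ with $k\neq l$, and let $D:=|\mu_k-\mu_l|$. Lemma \ref{lem:geo}(ii) with $R=2\delta$ gives $Y\ge(D-2\delta)^2-\frac g{15}(D+2\delta)$. This increases with $D\ge\Delta$, so $Y\ge4\delta^2+0.9\Delta g=h+0.4\Delta g$. By Lemma \ref{lem:noise}(iii) and \eqref{eq:xi}, the remaining terms total at most $\Delta g/15$ in absolute value.
\end{proof}

\subsection{The rough distance and the seeds}

\begin{proposition}\label{prop:dist}
Under the assumptions of Theorem \ref{thm:main}, let $|I|=n-2$. W.h.p., for all $a,b\in I$:
\begin{itemize}
\item[(D1)] If $a\sim b$, then $\widehat d(a,b)\le|\nu_a-\nu_b|+\epsilon\Delta$.
\item[(D2)] Let $a\in G_k$, $b\in G_l$ with $k\ne l$. Let $S\subset G_k\cap I$ and $T\subset G_l\cap I$ be any sets of size at least $q$, and let $z$ be the unit vector along $\nu_S-\nu_T$. Then $\widehat d(a,b)\ge\min\{\Delta,\ip{\nu_a-\nu_b}z\}-\epsilon\Delta$.
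\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:seeds}
If {\rm(D1)} and {\rm(D2)} hold, then every seed of $I$ is pure and every group contains a seed.
\end{proposition}

\section{Main proofs}

\subsection{Proof of Proposition \ref{prop:counter}}

On the real line, let $G_1$ have $M/2$ points at each of $-\delta$ and $\delta$. Let $G_2$ have $m$ points at $\Delta$, and $G_3$ have $m$ points at $2\Delta$. The correction of \cite{royer} is $\ip{X_a-X_{b_1}}{X_a-X_{b_2}}$, where on this instance $b_1,b_2$ are the two nearest neighbors of $a$. Every point has two copies, so the correction vanishes. Likewise $F(0)=0$, so $\widehat e=0$.

For the matrix $B$ of a partition, $\tr\Lambda-\ip\Lambda B$ is its $K$-means cost. The cost of $\cG$ is $M\delta^2$. Splitting $G_1$ and merging $G_2$ with $G_3$ costs $m\Delta^2/2$, which is less. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:adapt}}

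For $m_0$ large we have $q\ge m/200$. Fix $i\ne j$ and $I=[n]\setminus\{i,j\}$. By Propositions \ref{prop:dist} and \ref{prop:seeds}, the seeds are pure and each group contains one. They are disjoint by construction, and they depend only on $(X_a)_{a\in I}$. Conditionally on these vectors, $\ip{E_i}{E_S}$ is subgaussian. By Lemma \ref{lem:noise}(iii) and \eqref{eq:xi}, w.h.p. every seed $S$ thus satisfies
\[
|\ip{E_i}{E_S}|\le C\sqrt L|\Sigma_i^{1/2}E_S|\le\Delta g/10.
\]
By Lemma \ref{lem:pure}, $\widehat D(i,S)-e_i$ is below $h$ for the seeds in the group of $i$, and above $h$ for the others. So $S_i$ lies in the group of $i$, and likewise for $j$. A second use of Lemma \ref{lem:pure} gives $\widetilde D_{ij}\le h-\Delta g/3$ if $i\sim j$, and $\widetilde D_{ij}\ge h+\Delta g/3$ otherwise. This is Theorem \ref{thm:adapt}, and Theorem \ref{thm:main} follows. \qed

\subsubsection{Proof of Proposition \ref{prop:dist}}

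Rescale so that $\Delta=1$, hence $\delta<1/4$. Fix $a\ne b$ and put
\[
x:=\nu_a-\nu_b,\qquad\|u\|^2:=|\nu_u|^2+\ell|u|^2,\qquad\zeta:=\epsilon^6.
\]
We choose $c_0$ large first, and then $c_1,m_0$. We write $o(1)$ for quantities that tend to zero uniformly as $c_1,m_0\to\infty$ with $c_0$ fixed. We first show that w.h.p.:
\begin{itemize}
\item[(U1)] $\big|u^T\widehat H_Ju-|\nu_u|^2\big|\le\zeta\|u\|^2$ for all $u\in\cU$;
\item[(U2)] $|\ip{X_a-X_b}{X_u}-\ip x{\nu_u}|\le\zeta(1+|x|)\|u\|$ for all $u\in\cU$;
\item[(U3)] for all $S,T$ as in (D2), some $u\in\cU$ has $\ell|u|^2\le3$ and $|\nu_u-(\nu_S-\nu_T)|\le\zeta$.
\end{itemize}
For (U3) we start from $v:=\pi_{S\cap J}-\pi_{T\cap J}$. Each set loses at most one point, so $q|v|^2\le3$ and $|\nu_v-(\nu_S-\nu_T)|\le4\delta/(q-1)=o(1)$.

\medskip\noindent\emph{Version (a).} Conditions \eqref{eq:I} and (\ref{eq:P}a) give $\tau/\ell=o(1)$, and also $\delta^2/\ell=o(1)$. So \eqref{eq:quad} yields
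\begin{equation}\label{eq:small}
\big|u^T\widehat H_Ju-|\nu_u|^2\big|\le o(1)\|u\|^2\quad\text{for all }u\in\R^J,
\end{equation}
which contains (U1).

The difference in (U2) is $\ip x{E_u}+\ip{E_a-E_b}{X_u}$. Its first term is $o(1)|x|\|u\|$ by Lemma \ref{lem:noise}(ii). Take a basis $u_1,\dots,u_r$ of $\cU$ that is orthonormal for $\|\cdot\|$, and let $A$ be the matrix with rows $X_{u_i}^T$. Then $\sup_{u\in\cU}|\ip{E_a}{X_u}|/\|u\|=|AE_a|$, and $A$ is independent of $E_a$. By Lemma \ref{lem:noise}(ii),
\[
|A\Sigma_aA^T|_{op}=\sup_{u\in\cU}\frac{|\Sigma_a^{1/2}X_u|^2}{\|u\|^2}\le2\sigma^2+C\frac{\cV^4+\sigma^2\tau}\ell\le C\Big(\sigma^2+\frac{\cV^4}m\Big).
\]
This matrix has size $r$. Lemma \ref{lem:hkz}, applied conditionally on $A$, gives w.h.p.
\[
|AE_a|^2\le Cc_0\Big(\frac nm+L\Big)\Big(\sigma^2+\frac{\cV^4}m\Big).
\]
This is $o(1)$ by \eqref{eq:I} and (\ref{eq:P}a). The same holds for $E_b$, which proves (U2).

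For (U3), let $u$ be the Euclidean projection of $v$ on $\cU$, and $w:=v-u$. Both have squared norm at most $3/\ell$. If $r=|J|$ then $w=0$. Otherwise, note that the matrix with rows $\nu_c^T$, $c\in J$, is within Frobenius distance $\sqrt n\delta$ of a matrix of rank at most $K\le n/m$. Hence the $(r+1)$-th largest eigenvalue of $\Lambda_{JJ}$ is at most $n\delta^2/(r+1-K)\le m/c_0$. By \eqref{eq:small}, that of $\widehat H_J$ is at most $2m/c_0+o(1)\ell$. Using \eqref{eq:small} again, and $m\le200\ell$,
\[
|\nu_w|^2\le2w^T\widehat H_Jw+o(1)\ell|w|^2\le2400/c_0+o(1).
\]
This gives (U3) for $c_0$ large.

\medskip\noindent\emph{Version (b).} Now $\xi_1=o(1)$, and $\cU$ is a fixed family of at most $n^{2c_0}$ vectors. Apply Lemma \ref{lem:noise}(i), with $c_0L$ in place of $L$, to all pairs from $\cU\cup\{\pi_a-\pi_b\}$. Since $\ip{X_a-X_b}{X_u}=(\pi_a-\pi_b)^THu$, \eqref{eq:dec} gives (U2). With Proposition \ref{prop:diag}, it also bounds the left side of (U1) by $o(1)\|u\|^2+C|u|^2\le(o(1)+C/c_0)\|u\|^2$.

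For (U3), a uniformly random $c_0$-subset $S'$ of $S\cap J$ has $\E|\nu_{S'}-\nu_{S\cap J}|^2\le\delta^2/c_0$. Pick $S'$ achieving this bound, pick $T'$ in the same way, and take $u=\pi_{S'}-\pi_{T'}$.

\medskip\noindent\emph{Proof of (D1).} Let $t:=|x|+\epsilon\in[\epsilon,1]$. For $u\in\cU$ let $\Theta^2:=|\nu_u|^2+\epsilon^2\ell t^2|u|^2\ge\epsilon^4\|u\|^2$. By (U2), the square root of the left side of \eqref{eq:dhat} is at most $(|x|+2\epsilon^4)\Theta$. By (U1), the right side is at least $t^2(1-\epsilon^2)\Theta^2$, whose square root is at least $(|x|+\epsilon-\epsilon^2)\Theta$. So $t$ satisfies \eqref{eq:dhat}.

\medskip\noindent\emph{Proof of (D2).} Let $y:=\nu_S-\nu_T$, $P:=\ip xz$ and $D:=|\mu_k-\mu_l|\ge1$. Both $x$ and $y$ are within $1/2$ of $\mu_k-\mu_l$. So $|y|\ge1/2$, and Lemma \ref{lem:geo}(i) gives
\begin{equation}\label{eq:cross}
P\ge\sqrt{D^2-1/4}-1/2\ge\tfrac{\sqrt3-1}2D.
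\end{equation}
In particular $1\le3P$ and $|x|\le5P$. Take $u$ from (U3), so that $\|u\|\le|y|+2\le5|y|$. By (U2),
\[
\ip{X_a-X_b}{X_u}\ge P|y|-\zeta|x|-5\zeta(1+|x|)|y|\ge(1-50\zeta)P|y|.
\]
For $t\le1$, (U1) bounds the parenthesis in \eqref{eq:dhat} by $(|y|+\zeta)^2+25\zeta|y|^2+3\epsilon^2\le(1+13\epsilon^2)|y|^2$. Thus every $t\le1$ satisfying \eqref{eq:dhat} is at least $(1-\epsilon)P$. It follows that $\widehat d(a,b)\ge\min\{1,P\}-\epsilon$. \qed

\subsubsection{Proof of Proposition \ref{prop:seeds}}

Rescale so that $\Delta=4$, hence $\delta<1$ and $\epsilon\Delta=0.004$. By (D1), $\widehat d\le2.004$ within a group. By (D2) and the rescaled form of \eqref{eq:cross}, $\widehat d\ge\sqrt{12}-2.004>1.46$ across groups. So $N_a$ is pure whenever $R_a\le1.46$.

Fix $k$. Let $S:=G_k\cap I$ and $t:=|\nu_S-\mu_k|<1$. We have
\[
\avg_{a,b\in S}|\nu_a-\nu_b|^2=2\Big(\avg_{a\in S}|\nu_a-\mu_k|^2-t^2\Big)\le2(1-t^2).
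\]
So some $a\in S$ has $\avg_{b\in S}|\nu_a-\nu_b|^2\le2(1-t^2)$. By Markov's inequality, at least $|S|/100\ge q$ points $b\in S$ satisfy $|\nu_a-\nu_b|^2\le2(1-t^2)/0.99$. By (D1), the first visited point $a_k$ of $S$ therefore has
\[
R_{a_k}\le1.422\sqrt{1-t^2}+0.004.
\]
Hence $R_{a_k}<1.46$ and $1.39R_{a_k}\le1.99-t^2/4$.

Let $T$ be a seed accepted before $a_k$ is visited. Its radius is at most $R_{a_k}$, so it is pure. Its central point is not in $G_k$, so $T$ lies in another group and is disjoint from $N_{a_k}\subset G_k$. Let $z$ be the unit vector along $\nu_S-\nu_T$. Since $|\mu_k-\nu_T|\ge3$, Lemma \ref{lem:geo}(i) with $R=t$ gives
\[
\avg_{b\in T}\ip{\nu_{a_k}-\nu_b}z\ge\ip{\mu_k-\nu_T}z-1\ge\sqrt{9-t^2}-1\ge2-t^2/4.
\]
By (D2), some $b\in T$ has $\widehat d(a_k,b)\ge1.996-t^2/4>1.39R_{a_k}$. Thus $N_{a_k}$ is accepted, and $G_k$ contains a seed.

Finally, suppose that $a\in G_k$ and $N_a$ is not pure. Then $R_a>1.46$, so $a$ is visited after $a_k$. The whole seed $N_{a_k}$ is within $2.004<1.39R_a$ of $a$, so $N_a$ is rejected. \qed

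\subsection{Proof of Theorem \ref{thm:minimax}: upper bound}

Put $L:=s^2/c_2\ge\log n$, so that \eqref{eq:I} holds with $c_1=\sqrt{c_2}/2$. In this proof $q:=\lfloor m/10\rfloor$. The estimator is a tournament of pairwise tests, in the tradition of Le Cam and Birg\'e \cite{birge}. It uses $m,\Delta,\delta$.

Call a partition \emph{admissible} if its groups have size at least $m$ and the following holds. For all disjoint $S,T$ of size at least $q$, each inside one of its groups, $\widehat D(S,T)<h$ exactly when the two groups coincide. By Lemma \ref{lem:pure}, $\cG$ is admissible w.h.p.

Given two partitions $\cA$ and $\cB$, a \emph{core} is an intersection $A\cap B$ of size at least $q$, with $A\in\cA$ and $B\in\cB$. If both partitions are admissible, no group contains two cores $S,T$, since we would have both $\widehat D(S,T)<h$ and $\widehat D(S,T)\ge h$. With $\widehat v(A):=\frac12\avg_{a\ne b\in A}|X_a-X_b|^2$, define
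\[
\Psi(\cA|\cB):=\sum_{\substack{A\in\cA\\\text{with core }S}}\ \sum_{a\in A\setminus S}\big(\widehat D(a,S)-h\big)+\sum_{\substack{A\in\cA\\\text{without core}}}|A|\big(\widehat v(A)-0.09\Delta^2\big).
\]
The estimator returns the admissible $\cA$ such that $\Psi(\cA|\cB)<\Psi(\cB|\cA)$ for every other admissible $\cB$, if there is one. There is at most one, and we show that w.h.p. it is $\cG$.

Let $\cB\ne\cG$ be admissible. Let $d$ be the number of indices lying in no core of $(\cG,\cB)$. Then $d\ge1$, since otherwise all groups of both partitions would be cores.

\medskip\noindent\emph{Groups without core.} Let $v(A):=\frac12\avg_{a\ne b\in A}|\nu_a-\nu_b|^2$. Lemma \ref{lem:noise}(i) gives $2|\ip{\nu_a-\nu_b}{E_a-E_b}|\le0.01|\nu_a-\nu_b|^2+C\sigma^2L$ for all pairs. Together with Lemma \ref{lem:noise}(iii) and \eqref{eq:xi}, this shows that for every set $A$ of size at least $m$,
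\[
\Big|\widehat v(A)-\avg_{a\in A}e_a-v(A)\Big|\le0.01v(A)+0.01\Delta^2.
\]
If $A\in\cG$, then $v(A)\le\frac{20}{19}\delta^2\le0.066\Delta^2$. If $A\in\cB$ has no core, at least nine tenths of its pairs join different true groups, and these pairs have $|\nu_a-\nu_b|\ge\Delta/2$. Then $v(A)\ge0.1125\Delta^2$. So $\widehat v(A)-\avg_Ae_a-0.09\Delta^2$ is at most $-0.01\Delta^2$ in the first case, and at least $0.01\Delta^2$ in the second.

\medskip\noindent\emph{Groups with a core.} A core $S\subset A$ is pure. A point $a\in A\setminus S$ lies in the true group of $S$ if $A\in\cG$, and outside it if $A\in\cB$. So Lemma \ref{lem:pure} applies to each $\widehat D(a,S)$. Each of the $d$ indices contributes its $e_a$ exactly once to each score, and these terms cancel. Hence
\begin{equation}\label{eq:duel}
\Psi(\cB|\cG)-\Psi(\cG|\cB)\ge\frac{d\Delta g}{50}-2|Z_\cB|-2|Z_\cG|,\qquad Z_\cA:=\sum_{\substack{A\in\cA\\\text{with core }S}}\ \sum_{a\in A\setminus S}\ip{E_a}{E_S}.
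\end{equation}

\noindent\emph{Control of $Z_\cA$, for $\cA\in\{\cG,\cB\}$.} A group with $|A\setminus S|\ge q$ contributes at most $C|A\setminus S|\xi_q$, by Lemma \ref{lem:noise}(iii). For a fixed $\cB$, the other groups contribute independent variables $W(1_{A\setminus S},\pi_S)$, with $|1_{A\setminus S}|^2|\pi_S|^2\le|A\setminus S|/q\le1$. By Lemma \ref{lem:chaos}, their sum has Laplace transform at most $\exp(16\theta^2\cV^4d/q)$ for $|\theta|\le1/(6\sigma^2)$. Its absolute value is therefore at most $Cd\xi_q$, except with probability $2e^{-10dL}$.

We take a union bound over the deterministic family of all $\cB$ for which no group of $\cG$ or $\cB$ contains two cores. Such a $\cB$ is determined by its $d$ indices outside the cores and, for each of them, a representative of its group, taken in the core if there is one. There are at most $n^{2d}$ possibilities. Summing over $d\ge1$, we get $|Z_\cB|+|Z_\cG|\le Cd\xi_q$ for all of them, outside an additional event of probability at most $e^{-2L}$. By \eqref{eq:xi}, the bound \eqref{eq:duel} is then positive for $c_2$ large. \qed

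\subsection{Proof of Theorem \ref{thm:minimax}: lower bound}

Let $r:=\lfloor\cV^4/\sigma^4\rfloor\in[1,p]$. We work in $\R^r\subset\R^p$ with noise $N(0,\sigma^2I_r)$. Let $v$ be a unit vector. Put $K-2$ groups of $m$ means at fixed locations, far from the origin and from each other. Put $m$ means at $\Delta v$, set one index aside, and put the remaining means, at least $m$ of them, at $0$.

Under hypothesis $0$, the special index has mean $2\delta v$ and belongs with the points at $0$. The two centers are $\delta v$ and $(\Delta+\delta)v$. Under hypothesis $1$, it has mean $(\Delta-2\delta)v$ and belongs with the points at $\Delta v$. The two centers are $-\delta v$ and $(\Delta-\delta)v$. Both satisfy Hypothesis \ref{hyp}, with different partitions that do not depend on $v$. For any prior on $v$, Le Cam's inequality gives $\mathcal R^*\ge\alpha^2/4$, where $\alpha=\int\sqrt{dP_0\,dP_1}$ is the affinity of the two mixtures.

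Let $\beta^2:=m\Delta^2/(r\sigma^2)$. If $\beta>1$, fix $v$. Then $\alpha=e^{-g^2/(8\sigma^2)}$.

If $\beta\le1$, draw $v$ uniformly from $\{\pm r^{-1/2}\}^r$. The sum of the $m$ observations with mean $\Delta v$ and the special observation form a sufficient statistic. After scaling, it consists of $r$ independent copies of $(Y,Z)=\varepsilon(\beta,t)+N(0,I_2)$, with $\varepsilon$ a uniform sign. Here $t$ equals $t_0$ or $t_1$, with $0\le t_0<t_1\le\beta$ and $t_1-t_0=g/(\sigma\sqrt r)$. Relative to $N(0,I_2)$, the density is
\[
f_t(y,z)=e^{-(\beta^2+t^2)/2}\cosh(\beta y+tz).
\]
For $t\in[0,\beta]$ its Fisher information is $\mathcal I(t)=\operatorname{Var}\big(Z\tanh(\beta Y+tZ)\big)\le\min\{2,C\beta^2\}$, since $|\tanh x|\le\min\{1,|x|\}$. Integrating $\partial_t\sqrt{f_t}$ and using Cauchy--Schwarz,
\[
1-\alpha^{1/r}=\frac12\int\big(\sqrt{f_{t_1}}-\sqrt{f_{t_0}}\big)^2\le\frac{(t_1-t_0)^2}8\sup_t\mathcal I(t)\le\min\Big\{\frac14,\frac{C\beta^2g^2}{r\sigma^2}\Big\}.
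\]
In both cases $\alpha\ge\exp(-C\min\{1,\beta^2\}g^2/\sigma^2)$. Finally $\min\{1,\beta^2\}g^2/\sigma^2\le2s^2$, because $r\sigma^4\ge\cV^4/2$. \qed

\subsection{Proof of Proposition \ref{prop:needm}}

Let $j\ge\max(m_0,3)$ be a fixed integer, and let $f$ be a fixed unit vector.

\emph{First model.} The first $\lfloor n/2\rfloor$ means are $0$ and the others are $f/10$. Only the first $j$ points are noisy. Their noise is $N(0,n^{-1/2}\Pi)$, where $\Pi$ projects on a uniformly random $n$-dimensional subspace of $f^\perp$. Given $\Pi$, we have $\delta=0$, $\Delta=1/10$, $\sigma^2=n^{-1/2}$, $\cV=1$ and $m=\lfloor n/2\rfloor$. So all the conditions hold for large $n$.

Let $\mathcal Q$ be the set of symmetric $j\times j$ matrices with diagonal entries in $[2,2\sqrt n]$ and other entries within $1/(100j)$ of $1$. The Gram matrix $Z$ of $X_1,\dots,X_j$ has a density. By the central limit theorem, $\mathbb P(Z\in\mathcal Q)\ge\alpha$ for large $n$, with $\alpha>0$ depending only on $j$.

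\emph{Second model.} Draw $Z$ from its law conditioned on $\mathcal Q$, and let $Z^0$ be $Z$ with its diagonal replaced by $1.01$. The matrix $Z^0-1_j1_j^T$ has diagonal $0.01$ and is positive definite by diagonal dominance. So vectors with Gram matrix $Z^0$ lie within $0.1$ of a common unit vector. Let the first $j$ observations be the rows of
\[
(Z^0)^{1/2}O+(Z-Z^0)^{1/2}\Xi.
\]
Here the rows of $O$ form a uniform orthonormal frame in $f^\perp$, and those of $\Xi$ are independent $N(0,I/(p-1))$ in $f^\perp$. The other observations are unchanged. Given $(Z,O)$, the partition $\{[j],[n]\setminus[j]\}$ satisfies Hypothesis \ref{hyp} with $\Delta=1$, $\delta=0.1$ and $m=j$. As $p\to\infty$, $\sigma$ and $\cV$ tend to zero uniformly, so all the conditions hold.

\emph{Comparison.} As $p\to\infty$, $\Xi\Xi^T\to I_j$ and $O\Xi^T\to0$ in probability. So the map from $Z$ to the Gram matrix of the first $j$ observations tends in probability to the identity, in $C^1$ on a neighborhood of $\mathcal Q$. This map is independent of $Z$. By a change of variables, the law of that Gram matrix tends in total variation to the law of $Z$ given $\mathcal Q$. Both models are invariant under orthogonal maps of $f^\perp$, so the law of the data is determined by that of this Gram matrix. Hence the total variation distance between the second model and the first model conditioned on $Z\in\mathcal Q$ tends to zero.

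An estimator with error at most $1/n$ on the second model therefore has error at least $\alpha/2>1/n$ on the first. \qed

\subsection{Proof of Theorem \ref{thm:sdp}}

We follow the scheme of \cite{pecok,royer}, with Proposition \ref{prop:diag} and a new treatment of the terms in $\delta$. Write $\widehat H:=\widehat H_{[n]}$ and $Q:=I_n-B^*$. For $B\in\mathcal C_K$ let $\beta:=\sum_{a\not\sim b}B_{ab}$. The constraints give
\begin{equation}\label{eq:QB}
0\le\ip QB=\sum_k\frac1{|G_k|}\sum_{a\in G_k,\,b\notin G_k}B_{ab}\le\beta/m.
\end{equation}
If $\beta=0$, then $BQ=0$ and $B$ is block diagonal, so $B=BB^*=B^*$. It thus suffices to prove $\ip{\widehat H}{B^*-B}\ge\beta\Delta^2/8$.

Let $A:=\widehat H-Q\widehat HQ$ and $T_{ab}:=A_{aa}+A_{bb}-2A_{ab}$. For $a\in G_k$ and $b\in G_l$, expanding gives
\[
T_{ab}=v^T\widehat H(v+2w),\qquad v:=\pi_{G_k}-\pi_{G_l},\quad w:=Q(\pi_a-\pi_b),
\]
which vanishes if $k=l$. Since $B$ is symmetric with unit row sums, $\ip AB=\tr A-\frac12\ip TB$. Therefore
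\[
\ip{\widehat H}{B^*-B}=\tfrac12\ip TB-\ip{Q\widehat HQ}B.
\]

For $k\ne l$ we have $|\nu_v|\ge\Delta-2\delta$, $|\nu_w|\le4\delta$, $|v|^2\le2/m$ and $|w|^2\le2$. By \eqref{eq:dec}, Lemma \ref{lem:noise}(i) and Proposition \ref{prop:diag}, w.h.p.
\[
T_{ab}\ge|\nu_v|^2-8\delta|\nu_v|-C\sigma\sqrt L(|\nu_v|+\delta)-C(\xi_1+\delta^2)/\sqrt m\ge\Delta^2/2,
\]
for $c_3$ large. So $\frac12\ip TB\ge\beta\Delta^2/4$.

By \eqref{eq:quad}, $Q\widehat HQ\preccurlyeq2Q\Lambda Q+C(\tau+\delta^2)Q$. The entries of $Q\Lambda Q$ are $\ip{\nu_a-\nu_{G_k}}{\nu_b-\nu_{G_l}}\le4\delta^2$. Its $k$-th diagonal block is positive semidefinite, annihilates $1_{G_k}$ and has trace at most $M\delta^2$. Its block diagonal part is thus $\preccurlyeq M\delta^2Q$. With \eqref{eq:QB},
\[
\ip{Q\widehat HQ}B\le8\delta^2\beta+C(\tau+M\delta^2)\beta/m\le\beta\Delta^2/8,
\]
which concludes the proof. \qed

\section{Subgaussian bounds}\label{app:subg}

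The first lemma is a form of the inequality of \cite{hkz}. The second is the off-diagonal part of the Hanson--Wright argument \cite{rv}. Neither needs independent coordinates.

\begin{lemma}\label{lem:hkz}
Let $Z$ be subg$(\Sigma)$, let $A$ be a matrix and $\Omega:=A\Sigma A^T$. Then $\E e^{\theta|AZ|^2}\le e^{2\theta\tr\Omega}$ for $0\le\theta\le1/(4|\Omega|_{op})$. Consequently $|AZ|^2\le2\tr\Omega+4t|\Omega|_{op}$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
For an independent standard Gaussian vector $Y$,
\[
\E e^{\theta|AZ|^2}=\E e^{\sqrt{2\theta}\ip Y{AZ}}\le\E e^{\theta Y^T\Omega Y}=\det(I-2\theta\Omega)^{-1/2}.
\]
Use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, and then Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:chaos}
If $6|\theta|\sigma^2|u||v|\le1$, then $\E e^{\theta W(u,v)}\le\exp(16\theta^2\cV^4|u|^2|v|^2)$. Consequently $|W(u,v)|\le C|u||v|(\cV^2\sqrt t+\sigma^2t)$ with probability at least $1-2e^{-t}$.
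\end{lemma}

\begin{proof}
Assume $|u|=|v|=1$. For a uniformly random $S\subset[n]$, let $Z:=\sum_{a\in S}u_aE_a$ and $Z':=\sum_{b\notin S}v_bE_b$. Then $W(u,v)=4\E_S\ip Z{Z'}$, so by Jensen's inequality it suffices to treat a fixed $S$. The vectors $Z,Z'$ are then independent, subg$(\Sigma)$ and subg$(\Sigma')$, where $\Sigma,\Sigma'$ have operator norm at most $\sigma^2$ and Frobenius norm at most $\cV^2$. By Lemma \ref{lem:hkz},
\[
\E e^{4\theta\ip Z{Z'}}\le\E e^{8\theta^2|\Sigma^{1/2}Z'|^2}\le e^{16\theta^2\tr(\Sigma\Sigma')}\le e^{16\theta^2\cV^4}.
\]
The tail bound follows by Chernoff's method.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:noise}.} The vector $E_u$ is subg$(\sum_bu_b^2\Sigma_b)$. So for fixed $y,u,v,a$, each of the bounds
\begin{gather*}
|\ip y{E_v}|\le\sigma\sqrt{2t}\,|y||v|,\qquad|W(u,v)|\le C|u||v|(\cV^2\sqrt t+\sigma^2t),\\
|\Sigma_a^{1/2}E_u|^2\le(2\cV^4+4\sigma^4t)|u|^2
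\end{gather*}
fails with probability at most $2e^{-t}$. This follows from the definition, Lemma \ref{lem:chaos} and Lemma \ref{lem:hkz} respectively. Taking $t=CL$ gives (i).

For (ii), take $t=C(n+L)$ and a union bound over $1/4$-nets of the unit spheres of $\R^n$ and of $\operatorname{span}(\nu_1,\dots,\nu_n)$. These nets can be chosen with at most $9^n$ points. The norm of a bilinear form or of a linear map is at most twice its maximum on such nets.

For (iii), first consider sets of size exactly $q$. Take $u=\pi_S$, $v\in\{\pi_S,\pi_T\}$ and $t=CqL$, and note that $W_S=\frac q{q-1}W(\pi_S,\pi_S)$. A union bound over at most $n^{2q+1}$ choices gives the claims. Larger sets follow by averaging over their subsets of size $q$. \qed

\end{document}
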